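# Sharp limits on the number of groups in bootstrap MANOVA for bounded data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multiplier bootstrap tests of Chakraborty and Sakhanenko (2023) allow $K$ groups of size $n$ when $\log K$ is slightly below $n^{1/3}$. We determine how far this range extends for independent groups of bounded i.i.d. observations with unknown, unequal distributions and well-conditioned covariances. Suppose that the $p$ centered coordinates are bounded by $B\ge1$, that $B^2p^4=o(n)$, and that suitable density bounds hold. A bootstrap built from complex multipliers then consistently estimates the law of any prescribed statistic of the centered group means when $\log K\le cn/(B^2p)$. An example shows that every estimator can fail when $\log K\ge4n/(B^2p)$. Without densities, for fixed $p$ and $B$ and maxima of nondegenerate $\ell_1$-bounded contrasts, the worst-case minimax Kolmogorov error has order $\min\{1,\sqrt{(\log K)/n}\}$, however many contrasts are used.

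*Keywords:* Bootstrap, MANOVA, Many groups, Minimax lower bound

## 1. Introduction

Let $V_{k,1},\dots,V_{k,n}$, $k=1,\dots,K$, be $K\ge2$ independent samples in $\mathbb R^p$. The $k$-th sample is i.i.d. with mean $\mu_k$ and covariance $\Sigma_k$. The $K$ distributions are unknown and may be unrelated. Put
$$S_k=\sqrt n(\bar V_k-\mu_k),\qquad S=(S_1,\dots,S_K).$$
Let $\mathcal A$ be the set of rows of matrices $A^{(1)},\dots,A^{(L)}\in\mathbb R^{Kp\times Kp}$, and let $h_{\mathcal A}(x)=\max_{a\in\mathcal A}a\cdot x$. A row is a *contrast* if its $K$ blocks sum to zero.

Chakraborty and Sakhanenko (2023) use contrasts to test $H_0:\mu_1=\dots=\mu_K$ through
$$T_n=h_{\mathcal A}(\sqrt n\bar V_1,\dots,\sqrt n\bar V_K),$$
which equals $h_{\mathcal A}(S)$ under $H_0$. They calibrate the test by estimating $G_h(u)=P(h(S)\le u)$ for $h=h_{\mathcal A}$. The error of an estimator $\hat G$ is
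$$KD=\sup_u|\hat G(u)-G_h(u)|.$$
For bounded data and rows of $\ell_1$ norm at most $s$, their best stated bound has order $s(\log(LKp))^{3/2}n^{-1/2}\log n$. In particular, they allow $\log K=o(n^{1/3}(\log n)^{-2/3})$.

The exponent $1/3$ is the limit of Gaussian approximation. Chernozhukov et al. (2026) and He and Cheng (2026) obtain the rate $(\log d)^{3/2}n^{-1/2}$ for $d$ bounded, standardized coordinates with arbitrary covariance, and independent skewed coordinates attain it. Lopes and Masini (2026) give bootstrap bounds for arbitrary covariance. For separately calibrated $t$-tests, the bootstrap of Fan et al. (2007) reaches $\log K=o(n^{1/2})$.

We ask how large $K$ can be when any estimator of $G_h$ is allowed. Under the conditions of Section 2, the answer is linear in $n$ on the scale of $\log K$, and $L$ need not be restricted at all.

The method rests on two facts. For one group, complex multipliers produce a random probability density whose bias is exponentially small. Across independent groups, only these biases accumulate, while the random errors do not.

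Section 2 states the results, Section 3 relates them to other methods, and Section 4 discusses their limitations. The technical statements and all proofs are in the appendices.

## 2. Main results

Write $|\cdot|$ for the Euclidean norm. For $R\ge1$, $0<b\le1$ and $H\ge1$, consider the following conditions, imposed on every group.

**(E)** $|V_{k,1}-\mu_k|\le R$ almost surely, and $bI\preceq\Sigma_k\preceq I$.

**(H)** $V_{k,1}$ has a density bounded by $H^p$, and $v\cdot V_{k,1}$ has a density bounded by $H$ for every unit vector $v$.

The effective sample size is
$$N=n/R^2.$$
If the centered coordinates are bounded by $B\ge1$, one can take $R=B\sqrt p$.

### 2.1. The bootstrap

Factor the Taylor polynomial of order $n$ of $\{(1-u)e^u\}^n$ as $\prod_{i=1}^n(1-w_iu)$. By Lemma 1 below, these complex numbers satisfy
$$\sum_iw_i=0,\qquad \frac1n\sum_iw_i^j=1\quad(2\le j\le n),\qquad |w_i|\le4.\tag{1}$$
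For one group $V_1,\dots,V_n$, average over permutations to define
$$\hat M(z)=\frac1{n!}\sum_\pi\exp\Big(n^{-1/2}\sum_iw_{\pi(i)}\,z\cdot(V_i-\bar V)\Big),\qquad z\in\mathbb C^p.$$
The dot product is bilinear throughout.

Fix a smooth even probability density $\omega$ on $\mathbb R$ supported in $[-1,1]$. Let $\chi$ be the convolution of $\omega^{\otimes p}$ with the indicator of $\{|t|\le\frac32\rho\sqrt N\}$, and put
$$q_F(x)=(2\pi)^{-p}\int\chi(t)F(it)e^{-it\cdot x}\,dt,\qquad D=\{x:|x|\le\eta\sqrt N\}.$$
The small constants $\rho,\eta$ depend only on $b$.

Let $\hat\Sigma$ be the unbiased sample covariance. Take $F=\hat M$ on the event $\mathcal E=\{\frac b2I\preceq\hat\Sigma\preceq2I\}$, and $F(z)=e^{z\cdot z/2}$ otherwise. Set
$$\hat q=q_F1_D\Big/\int_Dq_F.$$
We show that $\hat q$ is a probability density when $N\ge C_*p^3$, where $C_*$ depends only on $b$. For smaller $N$, use the standard normal density instead.

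Given the data, draw $S_k^*$ from $\hat q_k$ independently over $k$. Our estimator is $\hat G(u)=P^*(h(S^*)\le u)$. It uses the data only through the residuals $V_{k,i}-\bar V_k$.

### 2.2. Arbitrary statistics

**Theorem 1.** *Under (E) and (H), for every fixed Borel function $h:\mathbb R^{Kp}\to\mathbb R$, this bootstrap satisfies*
$$\mathbb E\,KD\le C\Big(\frac{Rp^{3/2}}{\sqrt n}+Ke^{-cn/R^2}\Big),$$
*where $c,C>0$ depend only on $b$ and $H$.*

For fixed $p$ and $R$, the rate is therefore $n^{-1/2}$ throughout a range $K\le e^{c'n}$. The next result shows that the exponent $n/R^2$ has the right order.

**Theorem 2.** *Let $b=10^{-6}$, $H=400$, $R\ge\sqrt p$ and $\log K\ge4n/R^2$. There is a single matrix of contrasts such that every estimator of $G_{h_{\mathcal A}}$ satisfies*
$$\sup\mathbb E\,KD\ge\frac12-\frac{CR^2}{n},$$
*with an absolute constant $C$. The supremum is over distributions satisfying (E) and (H) whose centered coordinates are bounded by $R/\sqrt p$.*

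Thus, in this class with $R=B\sqrt p$ and $B^2p^4=o(n)$, the boundary for consistent estimation is
$$\log K\asymp\frac{n}{B^2p}.$$

### 2.3. Data without densities

**Theorem 3.** *Assume only (E), and let $c,C>0$ depend on $p,R,b$.*

*(i) If $\|a\|_1\le s$ and $|a|\ge1$ for all $a\in\mathcal A$, the same bootstrap satisfies, for $h=h_{\mathcal A}$,*
$$\mathbb E\,KD\le\frac{Cs}{\sqrt n}\min\Big\{\sqrt{\log(LK)},\ s\sqrt{\log K}\Big\}.$$

*(ii) Let $b\le1/10$, $R\ge\sqrt p$, $n\ge8$ and $h(x)=\max_{k<K}\|x_{k+1}-x_k\|_\infty$. Every estimator satisfies*
$$\sup_{\rm (E)}\mathbb E\,KD\ge c\min\Big\{1,\sqrt{\frac{\log K}{n}}\Big\}.$$

Up to constants, the row conditions in (i) are conditions (A1) and (A3) of Chakraborty and Sakhanenko (2023). The statistic in (ii) satisfies them with $s=L=2$. Its minimax rate is therefore determined up to constants, and its law can be estimated uniformly consistently if and only if $\log K=o(n)$.

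Both lower bounds treat the means as unknown. For estimators that use only residuals, they also hold within $H_0$, because recentering the groups changes neither the residuals nor $S$.

### 2.4. Level, unbalanced designs and GLHT

**Corollary 1.** *Let the rows be nonzero, and let $\varepsilon$ be the bound in Theorem 1 or Theorem 3(i), under the corresponding assumptions. If $a\cdot(\mu_1,\dots,\mu_K)=0$ for all $a\in\mathcal A$, then for $0<\alpha<1$,*
$$\big|P(\hat G(T_n)\ge1-\alpha)-\alpha\big|\le2\sqrt\varepsilon+2\varepsilon.$$

For unequal sizes $n_k$, put $S_k=\sqrt{n_k}(\bar V_k-\mu_k)$ and construct each $\hat q_k$ with its own sample size. The proof of Theorem 1 applies unchanged with $n=\min_kn_k$, and the ratios of the sizes may be unbounded. Two-way layouts are covered by treating cells as groups.

## 3. Connection with other methods

### 3.1. Moment matching and unbiased estimation

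Multipliers with mean zero and second and third moments equal to one are classical (Mammen, 1993). Deng and Zhang (2020) study them for high-dimensional maxima. Such real multipliers cannot also have fourth moment one, whereas the complex numbers in (1) match all orders up to $n$.

The derivatives of $\hat M$ at zero, up to order $n$, are the symmetric unbiased estimators of the moments of $S_k$. See Halmos (1946) for such estimators, and Schäfer (2024) for their relation to the iterated bootstrap. Our use of them requires showing that they yield a positive density far into the tails. This follows from a theorem of Barvinok (2016) on permanents and the saddlepoint method (Daniels, 1954).

### 3.2. Simultaneous tests and Edgeworth corrections

Fan et al. (2007) calibrate each studentized mean separately. The preprint arXiv:2612.50355 treats coordinate maxima by fixed-order expansions with pooled moments, and also gives a lower bound for estimating their law. Theorem 1 applies to any prescribed function of all the group means, including maxima of arbitrarily many overlapping contrasts.

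Our passage from one group to many adapts the tensorization arguments for maximal correlation (Witsenhausen, 1975) and hypercontractivity (Bonami, 1970). The lower bounds use sparse mixtures, as in Ingster and Suslina (2003), and priors with matching moments, as in Lepski et al. (1999).

## 4. Discussion and conclusion

Under (E) with fixed $p$ and $R$, the barrier near $\log K=n^{1/3}$ belongs to Gaussian calibration. The limit for the estimation problem itself is of order $n$, and lattice data account for the loss from $n^{-1/2}$ to $\sqrt{(\log K)/n}$.

Our assumptions are stronger than those of Chakraborty and Sakhanenko (2023) in several respects. We need bounded i.i.d. observations within groups, well-conditioned covariances, known $b$ and $R$, and moderate $p$. We do not claim that the factor $Rp^{3/2}$ is optimal, and we have not studied efficient computation of $\hat q$.

The function $h$ must be fixed in advance. Chakraborty and Sakhanenko suggest selecting the matrices from the sample means. Theorem 1 covers the null law of the resulting statistic if the selection rule uses only differences of group means and is reapplied to each bootstrap draw, since the rule is then part of $h$.

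## Appendix A. Conventions and the main technical results

Unless stated otherwise, $c,C>0$ depend only on $b$. We choose $\rho$ small, then $\eta$ small, then $C_*$ large. We may assume $N\ge C_*p^3$, since otherwise the upper bounds are trivial. Then $p\log N\le N^{1/3}\log N$, so factors $N^{Cp}$ are absorbed into $e^{-cN}$ by slightly decreasing $c$.

The cutoff $\chi$ equals one for $|t|\le\rho\sqrt N$ and zero for $|t|\ge2\rho\sqrt N$. Its derivatives of order at most four in each variable are bounded by $C^p$. We write $\phi_\Gamma$ for the centered Gaussian density with covariance $\Gamma$.

We use three published results.

**(R1)** (Barvinok, 2016.) A complex square matrix whose entries are all within $0.195$ of $1$ has nonzero permanent.

**(R2)** (Carlen et al., 2006.) For a complex $n\times n$ matrix $Z$, $\ |\operatorname{per}Z/n!|^2\le\prod_j\big(n^{-1}\sum_i|Z_{ij}|^2\big)$.

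**(R3)** (Strassen, 1965.) Let $\mathcal C^\delta$ be the closed $\delta$-neighborhood of $\mathcal C$. If probability laws on $\mathbb R^p$ satisfy $\nu(\mathcal C)\le\nu'(\mathcal C^\delta)+\varepsilon$ for all closed $\mathcal C$, they have a coupling with $P(|X-X'|>\delta)\le\varepsilon$.

For a single group, let $X=V_1-\mu$ and $m(\zeta)=\mathbb Ee^{\zeta\cdot X}$. The law $\nu$ of its normalized centered sum has moment generating function $M(z)=m(z/\sqrt n)^n$.

**Proposition 1.** *Under (E), $\hat q$ is a probability density that is positive on $D$. Its mean $\bar q=\mathbb E\hat q$ satisfies*
$$\|\bar q-q_M\|_1\le Ce^{-cN},\qquad\mathbb E\int_D(\hat q/\bar q-1)^4\,\bar q\le Cp^6/N^2.$$

**Proposition 2.** *Let $\hat q_1,\dots,\hat q_K$ be independent random probability densities, each positive exactly on a nonrandom set, with means $\bar q_k$. Suppose that $\mathbb E\int(\hat q_k/\bar q_k-1)^4\bar q_k\le\delta^4$ for all $k$. Let $\hat Q$ and $\bar Q$ be the corresponding product measures. Then, for every Borel $h$,*
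$$\mathbb E\sup_u|\hat Q(h\le u)-\bar Q(h\le u)|\le11\delta.$$

## Appendix B. Proofs

### B.1. One group

**Lemma 1.** *The $w_i$ satisfy (1), and their multiset is invariant under conjugation.*

*Proof.* The function $f(u)=\{(1-u)e^u\}^n$ has real coefficients, which gives the invariance. Also $\log f=-n\sum_{j\ge2}u^j/j$. Comparing logarithms up to order $n$ gives the power sums.

Since $|1-u|^2\le e^{-2\operatorname{Re}u+|u|^2}$, we have $|f(u)|\le e^{n|u|^2/2}$. All Taylor coefficients are therefore bounded by $e^{n/2}$. For $|u|\le1/4$, the remainder after order $n$ is at most $(\sqrt e/4)^n$, whereas $|f(u)|\ge e^{-n/16}$. The Taylor polynomial has no zero in this disc, so $|w_i|\le4$. ∎

Call an entire function $F$ *regular with matrix $\Gamma$* if it is real on $\mathbb R^p$, $\frac b2I\preceq\Gamma\preceq2I$, and
$$F(z)=1+\tfrac12z^T\Gamma z+O(|z|^3)\ \text{ as }z\to0,\qquad0<|F(z)|\le e^N\ \text{ for }|z|\le\sqrt N/40.$$

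**Lemma 2.** *$M$ is regular with matrix $\Sigma$. On $\mathcal E$, $\hat M$ is regular with matrix $\hat\Sigma$. For real $t$ with $|t|\le\sqrt N/40$,*
$$|\mathbb E\hat M(it)-M(it)|\le e^{-N},\qquad\mathbb E|\hat M(it)|^2\le e^{64|t|^2}.\tag{2}$$

*Proof.* For $|\zeta|\le1/(2R)$ we have $|m(\zeta)-1|\le\mathbb E|\zeta\cdot X|^2\le1/(4R^2)$, so $|\log m(\zeta)|\le R^{-2}$. This proves that $M$ is regular. By Cauchy's estimate, the homogeneous terms $\ell_j$ of $\log m$ satisfy $|\ell_j(\zeta)|\le R^{-2}(2R|\zeta|)^j$, and $\ell_1=0$.

Since $\sum w_i=0$, the center $\bar V$ in $\hat M$ may be replaced by $\mu$. Hence, for $|z|\le\sqrt N/40$,
$$\mathbb E\hat M(z)=\prod_im(w_iz/\sqrt n)=\exp\sum_{j\ge2}\Big(\sum_iw_i^j\Big)\ell_j(z/\sqrt n).$$
By (1), the exponent differs from $\log M(z)$ by at most $2N\sum_{j>n}5^{-j}=N5^{-n}/2$. As $|M(it)|\le1$ and $N\le n$, the first bound in (2) follows.

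Next, $\hat M(z)=\operatorname{per}(e^{w_iy_j})/n!$, where $y_j=z\cdot(V_j-v)/\sqrt n$ and the center $v$ is arbitrary. For $v=\mu$ and $|z|\le\sqrt N/40$, we have $|w_iy_j|\le0.1$, so (R1) gives $\hat M(z)\ne0$. By (R2) and Hoeffding's lemma,
$$|\hat M(z)|^2\le\prod_j\frac1n\sum_ie^{2\operatorname{Re}(w_iy_j)}\le\exp\Big(32\sum_j|y_j|^2\Big).$$
With $v=\bar V$, this gives $|\hat M(z)|\le e^{32|z|^2}$ on $\mathcal E$. With $v=\mu$, the inequality $e^y\le1+2y$ on $[0,1]$ gives the second bound in (2).

Finally, the permutation averages of $w_{\pi(1)}$, $w_{\pi(1)}^2$ and $w_{\pi(1)}w_{\pi(2)}$ are $0$, $1$ and $-1/(n-1)$. This gives the expansion of $\hat M$ at zero. It is real on $\mathbb R^p$ by Lemma 1. ∎

We will use one elementary estimate twice. Suppose that $Y\ge0$, that $P(Y>y)\le e^{C_1p-c_1y^2}$ for all $y>0$, and that
$$0\le\xi\le\min\{C_2Y^3/\sqrt N,\ c_1Y^2/20\}.$$
Then, with $C$ depending only on $c_1,C_1,C_2$,
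$$\mathbb E\,\xi^je^{7\xi}\le C(p^{3/2}/\sqrt N)^j,\qquad j=1,4.\tag{3}$$
Indeed, on $\{Y^2\le2C_1p/c_1\}$ we have $\xi\le Cp^{3/2}/\sqrt N\le C$. Beyond this range, the tail of $Y$ is at most $e^{-c_1y^2/2}$ and the integrand is at most $CN^{-j/2}Y^{3j}e^{7c_1Y^2/20}$.

**Lemma 3.** *If $F$ is regular with matrix $\Gamma$, then $\int q_F=1$ and $\int_{D^c}|q_F|\le e^{-cN}$. On $D$, the function $q_F$ is positive and*
$$|\log(q_F/\phi_\Gamma)(x)|\le C(\sqrt p+|x|)^3/\sqrt N,\tag{4}$$
*with $C$ independent of $\eta$. With constants that may also depend on $p$, we have on $D$*
$$q_F(x)\le Ce^{-|x|^2/6},\qquad|\nabla\log q_F(x)|\le C(1+|x|),\qquad\|\nabla^2\log q_F(x)\|\le C.\tag{5}$$

*Proof.* The function $q_F$ is a real Schwartz function with integral $F(0)=1$. Put $\kappa=\log F$. The Borel–Carathéodory inequality on complex lines gives $|\kappa|\le2N$ for $|z|\le\sqrt N/80$. By Cauchy's estimate, the trilinear form $\nabla^3\kappa$ has norm at most $C/\sqrt N$ for $|z|\le\sqrt N/160$.

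Choose $\rho\le1/480$ so that $\|\nabla^2\kappa-\Gamma\|\le b/4$ for $|z|\le3\rho\sqrt N$. For real $\lambda,t$ with $|\lambda|\le\rho\sqrt N$ and $|t|\le2\rho\sqrt N$, Taylor's formula gives
$$\tfrac b8|\lambda|^2\le\kappa(\lambda)\le\tfrac32|\lambda|^2,\qquad|F(\lambda+it)|\le F(\lambda)e^{-b|t|^2/8}.\tag{6}$$

*Shifting the contour.* For holomorphic $W$, integration by parts gives
$$\frac d{du}\int\chi(t)W(u\lambda+it)\,dt=i\int(\lambda\cdot\nabla\chi(t))W(u\lambda+it)\,dt.\tag{7}$$
Take $W(z)=F(z)e^{-z\cdot x}$, and suppose $\kappa(\lambda)\le\lambda\cdot x$. By convexity, $W(u\lambda)\le1$ for $0\le u\le1$. Since $\nabla\chi$ vanishes for $|t|<\rho\sqrt N$, (6) and (7) imply
$$q_F(x)=(2\pi)^{-p}\int\chi(t)W(\lambda+it)\,dt+O(e^{-b\rho^2N/9}).\tag{8}$$

*Outside $D$.* Take $\lambda=\eta\sqrt N\,x/(3|x|)$. Then $W(\lambda)\le e^{-\eta^2N/6}$, so $|q_F(x)|\le e^{-cN}$.

For a second bound, note that $|F|\le C$ on polydiscs of radius $1/N$ about the points $it$, $|t|\le2\rho\sqrt N$. Cauchy's estimate and four integrations by parts in each variable give $|q_F(x)|\le N^{Cp}\prod_j(1+x_j^2)^{-2}$. Integrating the geometric mean of the two bounds proves the claim about $D^c$.

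*Inside $D$.* Take $\eta\le b\rho/10$. Let $\lambda$ maximize $\lambda\cdot x-\kappa(\lambda)$ over the real ball of radius $\rho\sqrt N$, and call the maximum $I(x)$. By (6),
$$|\lambda|\le8|x|/b,\qquad|x|^2/6\le I(x)\le2|x|^2/b\le b\rho^2N/50.$$
Thus $\lambda$ is interior and $\nabla\kappa(\lambda)=x$. The error in (8) is at most $e^{-I(x)-cN}$. Comparing $\kappa$ with its quadratic part on the ball of radius $8|x|/b$ gives
$$I(x)=\tfrac12x^T\Gamma^{-1}x+O(|x|^3/\sqrt N).$$

Put $\Gamma_\lambda=\nabla^2\kappa(\lambda)$. Then $W(\lambda+it)=e^{-I(x)-t^T\Gamma_\lambda t/2+r(t)}$, where $|r(t)|\le C|t|^3/\sqrt N$. Let $\tau$ be centered Gaussian with covariance $\Gamma_\lambda^{-1}$. For small $\rho$, (3) applies to $Y=|\tau|$ and $\xi=|r(\tau)|1\{|\tau|\le2\rho\sqrt N\}$. Hence
$$|\mathbb E\chi(\tau)e^{r(\tau)}-1|\le P(|\tau|>\rho\sqrt N)+\mathbb E\xi e^\xi\le Cp^{3/2}/\sqrt N,$$
and so
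$$q_F(x)=\frac{e^{-I(x)}}{\sqrt{(2\pi)^p\det\Gamma_\lambda}}\big\{1+O(p^{3/2}/\sqrt N)\big\}.\tag{9}$$
This proves positivity. It also proves (4), because $|\log\det\Gamma_\lambda-\log\det\Gamma|\le Cp|x|/\sqrt N$.

For fixed $p$, (9) gives $q_F(x)\asymp e^{-I(x)}$. Differentiate $y\mapsto e^{\lambda\cdot(y-x)}q_F(y)$ once or twice at $y=x$, holding $\lambda$ fixed. This inserts coordinates of $\lambda-z$ into $W(z)$, which become coordinates of $-it$ after the shift. By (6) and (7), these derivatives are $O(e^{-I(x)})$. This proves (5). ∎

**Proof of Proposition 1.** For a unit vector $v$, the variable $v^T\hat\Sigma v$ is a U-statistic whose kernel lies in $[0,2R^2]$ and has mean at most one. Bernstein's inequality for U-statistics and a $1/4$-net give
$$P(\|\hat\Sigma-\Sigma\|>u)\le2\cdot9^pe^{-cNu^2},\qquad0<u\le1.\tag{10}$$
In particular $P(\mathcal E^c)\le e^{-c_0N}$, with $c_0$ independent of $\rho$.

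The function $F$ of Section 2.1 is always regular. By Lemma 3, $\hat q$ is a density, positive on $D$, and $\|\hat q-q_F1_D\|_1\le e^{-cN}$. On the support of $\chi$, (2) and the Cauchy–Schwarz inequality give
$$|\mathbb EF(it)-M(it)|\le e^{-N}+2e^{128\rho^2N-c_0N/2}.$$
This is exponentially small for small $\rho$. Integrate over $t$ and over $x\in D$, and use Lemma 3 for $q_M$ on $D^c$. The first assertion follows.

Let $\hat q'$ come from an independent sample. Put $Z=\sqrt N\min\{1,\|\hat\Sigma-\Sigma\|\}$, and define $Z'$ likewise. The matrix $\Gamma$ of $F$ satisfies $\|\Gamma-\Sigma\|\le CZ/\sqrt N$, also on $\mathcal E^c$. Moreover,
$$|\log(\phi_\Gamma/\phi_\Sigma)(x)|\le C\|\Gamma-\Sigma\|(p+|x|^2).$$
By (4), both $|\log(\hat q/\phi_\Sigma)|$ and $|\log(\hat q'/\phi_\Sigma)|$ are therefore bounded on $D$ by
$$\xi=C\,1_D(x)\,Y(\sqrt p+|x|)^2/\sqrt N,\qquad Y=\sqrt p+|x|+Z+Z',$$
with $C$ independent of $\eta$.

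Give $x$ the density $\phi_\Sigma$. By (10), $Y$ has the tail required for (3). Also $\xi\le2C\eta Y^2$, so (3) applies for small $\eta$. Since $y\mapsto(a-y)^4/y^3$ is convex on $(0,\infty)$, Jensen's inequality gives
$$\mathbb E\int_D\frac{(\hat q-\bar q)^4}{\bar q^3}\le\mathbb E\int_D\frac{(\hat q-\hat q')^4}{\hat q'^3}\le16\,\mathbb E\xi^4e^{7\xi}\le\frac{Cp^6}{N^2}.\qquad∎$$

### B.2. Many groups

**Proof of Proposition 2.** We may assume $\delta\le1/2$. For a square-integrable function $Y$ of the random densities, define
$$(UY)(x)=\mathbb E\Big[Y\prod_k\frac{\hat q_k(x_k)}{\bar q_k(x_k)}\Big].$$
We prove by induction on $K$, starting from the trivial case $K=0$, that
$$\|UY\|_{L_4(\bar Q)}^2\le(\mathbb EY)^2+4\delta^2\operatorname{Var}Y.\tag{11}$$

Let $U'$ be the operator for the first $K-1$ groups. By the induction hypothesis, its $L_2\to L_4$ norm is at most one. The operator $\Delta Y=\mathbb E[Y(\hat q_K/\bar q_K-1)]$ for the last group has $L_2\to L_4$ norm at most $\delta$, by the Cauchy–Schwarz and Jensen inequalities. Minkowski's integral inequality then gives $\|U'\otimes\Delta\|_{2\to4}\le\delta$.

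Write $Y=Y_0+Y_1$, where $Y_0$ is the conditional mean given the first $K-1$ groups. Then $UY=f+g$, with $f=U'Y_0$ and $g=(U'\otimes\Delta)Y_1$. The function $f$ does not involve $x_K$, and $g$ has mean zero in $x_K$. Therefore
$$\|f+g\|_4^4\le\|f\|_4^4+6\|f\|_4^2\|g\|_4^2+4\|f\|_4\|g\|_4^3+\|g\|_4^4\le(\|f\|_4^2+4\|g\|_4^2)^2.$$
Since $\operatorname{Var}Y=\operatorname{Var}Y_0+\mathbb EY_1^2$, this proves (11).

Now let $0\le f\le1$ and $Y=\hat Qf-\bar Qf$. Then $\mathbb EY=0$ and $\mathbb EY^2=\int f\,UY\,d\bar Q$. Hölder's inequality and (11) give
$$\|\hat Qf-\bar Qf\|_2\le2\delta(\bar Qf)^{3/4}.\tag{12}$$

Let $\Theta$ be the randomized probability integral transform of $h$ under $\bar Q$. It is uniform, and $\{h\le u\}=\{\Theta\le\bar Q(h\le u)\}$ up to null sets. The process $v\mapsto\hat Q(\Theta\le v)-v$ is continuous because $\hat Q\ll\bar Q$.

Apply (12) to the conditional probability, given $x$, that $\Theta$ lies in a dyadic interval of length $2^{-j}$. The largest of the $2^j$ absolute increments has expectation at most $2^{j/2}\cdot2\delta\,2^{-3j/4}$. Binary expansion of $v$ bounds the expected supremum by $2\delta\sum_{j\ge1}2^{-j/4}\le11\delta$. ∎

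**Proof of Theorem 1.** Constants may now depend on $H$, and we may assume that $N/p^3$ is correspondingly large. First,
$$|m(it)|\le\exp(-c\min\{|t|^2,1\}).\tag{13}$$
To see this, put $Y=t\cdot X/|t|$. For some $\theta$, we have $1-|m(it)|=\mathbb E[1-\cos(|t|Y-\theta)]$. The points of $[-2,2]$ within $\varepsilon\min\{1,1/|t|\}$ of $(\theta+2\pi\mathbb Z)/|t|$ have total length at most $C\varepsilon$. Since $P(|Y|\le2)\ge3/4$, condition (H) shows that, for small $\varepsilon$, $Y$ is farther than this from the progression with probability at least $1/2$. This gives (13).

Let $g$ be the density of $\nu$. Use Fourier inversion and (13), together with Plancherel's identity on $|t|>\sqrt n$, to obtain
$$\|g-q_M\|_\infty\le\int_{|t|>\rho\sqrt N}e^{-c|t|^2}dt+n^{p/2}H^pe^{-c(n-2)}\le e^{-c'N}.$$
By Proposition 1, $\int_D|g-\bar q|\le Ce^{-cN}$. Since $\bar q$ is a probability density on $D$, the same bound holds in total variation.

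The law of $S$ is thus within $CKe^{-cN}$ of $\bar Q$ in total variation. Proposition 2, with $\delta=Cp^{3/2}/\sqrt N$, completes the proof. ∎

**Proof of Theorem 2.** We may assume $N\ge2$. Let $v=p^{-1/2}(1,\dots,1)$ and
$$V_{k,i}=\frac{U_{k,i}}{200}-\frac R2\,\xi_{k,i}v.$$
Here $U_{k,i}$ is uniform on $[-1,1]^p$, $\xi_{k,i}$ is Bernoulli$(\theta_k/R^2)$ with $\theta_k\in\{1/4,1/2\}$, and all these variables are independent.

The coordinate bound, (E) and the joint density bound are immediate. Each unit projection of $U_{k,i}$ is log-concave with variance $1/3$, so its density is at most $\sqrt3$. Hence (H) holds.

Put $r=\lceil e^N\rceil$, so that $r^3+1\le e^{4N}\le K$, and take
$$h(x)=\max_{2\le k\le r^3+1}v\cdot(x_k-x_1).$$
Repeating rows represents $h$ by one matrix of contrasts. Under $P_0$, let every $\theta_k=1/4$. To form the mixture $P_1$, split the groups $2,\dots,r^3+1$ into $r$ blocks of size $r^2$. Independently in each block, change one uniformly chosen parameter to $1/2$.

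Even if all the $U$'s and $\xi$'s are revealed, the likelihood ratio for one changed group has second moment at most $(1+1/(3R^2))^n\le e^{N/3}$. Therefore
$$\mathbb E_0(dP_1/dP_0-1)^2\le(1+e^{N/3}/r^2)^r-1\le2e^{-2N/3}.$$

With $J_k=\sum_i\xi_{k,i}$ and $\zeta_k=n^{-1/2}\sum_iv\cdot U_{k,i}$,
$$v\cdot S_k=\frac{\zeta_k}{200}+\frac{\theta_kN-J_k}{2\sqrt N}.$$
By the Hoeffding and Chebyshev inequalities, outside an event of probability $C/N$,
$$\max_{k\le r^3+1}|\zeta_k|\le4\sqrt N,\qquad|v\cdot S_1|\le\sqrt N/50.$$
Under $P_0$, these bounds give $h(S)\le(1/8+1/25)\sqrt N$.

Each changed group has $P(J_k=0)=(1-1/(2R^2))^n\ge2^{-N}$. Under each component of $P_1$, some changed group thus has $J_k=0$, except with probability $\exp\{-(e/2)^N\}$. In that case the same bounds give $h(S)\ge(1/4-1/25)\sqrt N$.

The two values of $G_h(0.18\sqrt N)$ differ by at least $1-C/N$. For any estimator, the risk under $P_0$ and the average risk under $P_1$ sum to at least $(1-C/N)(1-\|P_0-P_1\|_{TV})$. ∎

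### B.3. Data without densities

In this subsection constants depend on $p,R,b$, so $N\asymp n$. For the upper bound we may take $n$ large. Put $q^\circ=q_M1_D/\int_Dq_M$.

**Lemma 4.** *Under (E), the laws $\nu$ and $q^\circ$ have a coupling in which the distance exceeds $C/\sqrt n$ with probability at most $Ce^{-cn}$.*

*Proof.* We write a difference of densities as the divergence of a small vector field, as in Moser (1965). Let $\psi$ be the density $\omega^{\otimes p}$ dilated by $\gamma/\sqrt n$, where $\gamma$ is a large constant, and let $\Psi$ be its moment generating function. Put $g_0=\nu*\psi$, $g_1=q_M*\psi$ and $W(z)=M(z)\Psi(z)e^{-z\cdot x}$. Then
$$g_0-g_1=(2\pi)^{-p}\int(1-\chi(t))W(it)\,dt=\operatorname{div}J,$$
where
$$J(x)=-(2\pi)^{-p}\int(1-\chi(t))\Big[\frac{zW(z)}{z\cdot z}\Big]_{z=it}dt.$$

Let $D'=\{|x|\le\eta'\sqrt N\}$, with $\eta'\le\eta/2$ chosen small after $\gamma$. For $x\in D'$, the saddlepoint of Lemma 3 satisfies $|\lambda|\le\min\{\rho\sqrt N/2,\sqrt n/\gamma\}$. By (5) and (9), $g_1(x)\asymp e^{-I(x)}$, with constants independent of $\gamma$.

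For $z=u\lambda+it$, $0\le u\le1$ and $|t|\ge\rho\sqrt N$, we have
$$\frac{|z|}{|z\cdot z|}\le\frac C{\sqrt n},\qquad|\Psi(z)|\le C\Big(1+\frac{\gamma|t|}{\sqrt n}\Big)^{-p-1}.$$
Identity (7) holds with $1-\chi$ in place of $\chi$, by the rapid decay of $\Psi$. We may therefore shift both integrals to $\operatorname{Re}z=\lambda$, with errors at most $e^{-I(x)-cn}$.

To bound the shifted integrals, put
$$f(t)=\Big|\frac{m((\lambda+it)/\sqrt n)}{m(\lambda/\sqrt n)}\Big|^{2\lfloor n/2\rfloor}.$$
This nonnegative characteristic function dominates $|M(\lambda+it)|/M(\lambda)$. By (6), $f(t)\le e^{-b|t|^2/16}$ for $|t|\le2\rho\sqrt N$. With $\ell=\rho\sqrt{N/p}$, the function $\Lambda(t)=\prod_j(1-|t_j|/\ell)_+$ has nonnegative Fourier transform. Thus, for every $t_0$,
$$\int f(t)\Lambda(t-t_0)\,dt\le\int f\Lambda\le C.$$
The integral of $f$ over every cube of side $\ell$ is therefore bounded. Summing over a tiling gives
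$$\int_{|t|\ge\rho\sqrt N}f(t)|\Psi(\lambda+it)|\,dt\le C\gamma^{-p-1}.$$
For large $\gamma$, it follows that $|g_0-g_1|\le g_1/2$ and $|J|\le Cg_1/\sqrt n$ on $D'$. Consequently $g_u=(1-u)g_0+ug_1$ satisfies $|J|\le\delta g_u$ there, for $0\le u\le1$ and $\delta=C/\sqrt n$.

For closed $\mathcal C\subset D'/2$, set $f_u(x)=\min\{1,(1+u-\operatorname{dist}(x,\mathcal C)/\delta)_+\}$. Almost everywhere, $\partial_uf_u\ge\delta|\nabla f_u|$, and so
$$\frac d{du}\int f_ug_u=\int(\partial_uf_u\,g_u+\nabla f_u\cdot J)\ge0.$$
Hence $\int_{\mathcal C}g_0\le\int_{\mathcal C^{2\delta}}g_1$.

Convolution with $\psi$ moves points by at most $C/\sqrt n$, and $q_M>0$ on $D$. By Hoeffding's inequality, $\nu$ gives mass at most $Ce^{-cn}$ to the complement of $D'/3$. Thus $\nu(\mathcal C)\le\int_{\mathcal C^{C/\sqrt n}}q^\circ+Ce^{-cn}$ for all closed $\mathcal C$. Apply (R3). ∎

**Proof of Theorem 3(i).** We may assume $s\le\sqrt n$ and $\log K\le c'n$ for a small $c'$, so terms $Ke^{-cn}$ are negligible. Let $S^\circ$ have density $g=\prod_kq_k^\circ$. By Propositions 1 and 2, the expected Kolmogorov distance between $\hat G$ and the law of $h(S^\circ)$ is at most $C/\sqrt n$. Lemma 4 gives a coupling with
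$$P\big(|h(S)-h(S^\circ)|>Cs/\sqrt n\big)\le CKe^{-cn}.\tag{14}$$

It remains to prove anti-concentration, for which we adapt the argument of Nazarov (2003). By (5), $S^\circ\in\Omega=(D/2)^K$ except with probability $CKe^{-cn}$. The law of $h(S^\circ)$ restricted to this event has density
$$u\mapsto\sum_{a\in\mathcal A}|a|^{-1}\int_{\mathcal F_a(u)}g,\qquad\mathcal F_a(u)=\{x\in\Omega:a\cdot x=h(x)=u\},$$
where the integrals use surface measure.

Put $v_a=a/|a|$ and $\beta(x)=1+\max_a|v_a\cdot\nabla\log g(x)|$. The Hessian of $\log g$ is block diagonal and bounded by (5). For $x\in\Omega$ and $0\le r\le1/\beta(x)$, we therefore have $g(x+rv_a)\ge cg(x)$ and $\beta(x+rv_a)\ge c\beta(x)$. Hence
$$g(x)\le C\int_0^1(\beta g)(x+rv_a)\,dr.$$
For $u\ne0$, the sets $\mathcal F_a(u)+(0,1]v_a$ are disjoint, since $x$ is the nearest point to $x+rv_a$ in the convex set $\{h\le u\}$. The density above is thus at most $C\,\mathbb E\beta(S^\circ)$.

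The scores $\nabla\log q_k^\circ(S_k^\circ)$ are independent and uniformly sub-Gaussian by (5). By the divergence theorem, their means are $O(e^{-cn})$. The sub-Gaussian maximal inequality over at most $LKp$ rows gives $\mathbb E\beta\le C\sqrt{\log(LK)}$. Using $\|v_a\|_1\le s$ and maximizing over groups gives $\mathbb E\beta\le Cs\sqrt{\log K}$. Combine these bounds with (14). ∎

**Proof of Theorem 3(ii).** Put
$$\theta_j=\frac{2\lfloor n/4\rfloor+j}{2n}\in[1/8,7/8],\qquad0\le j\le n+1.$$
Let $\Pi_{\rm even}$ and $\Pi_{\rm odd}$ give mass $2^{-n}\binom{n+1}j$ to $\theta_j$ for even and odd $j$, respectively. The $(n+1)$-st difference of a polynomial of degree at most $n$ vanishes. The two priors therefore induce the same law for $n$ Bernoulli observations.

Let all $Kp$ coordinates be independent Bernoulli variables with independently drawn parameters. The first prior uses $\Pi_{\rm even}$ in every group. The second uses $\Pi_{\rm odd}$ in odd-numbered groups and $\Pi_{\rm even}$ in the others. The data have the same marginal law under both.

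However, $Y=\sqrt n\,h(S)$ lies in $\mathbb Z$ under the first prior and in $\mathbb Z+\frac12$ under the second. Suppose that, for every parameter in the support of the first prior, $Y$ has an atom of mass at least $\varepsilon$. Any two target laws from different priors are then at Kolmogorov distance at least $\varepsilon/2$, and the minimax risk is at least $\varepsilon/4$. It remains to find this atom.

Fix such a parameter. Then $Y$ is the maximum of $2(K-1)p$ integer variables $Y_\alpha$, each a difference of two independent centered binomials. Their tails $t_\alpha(j)=P(Y_\alpha\ge j)$ are log-concave. Hoeffding's inequality and Stirling's formula give
$$t_\alpha(j)\le e^{-j^2/n}\quad(j\ge0),\qquad t_\alpha(j)\ge c_0e^{-Cj^2/n}\quad(0\le j\le n/16).$$

Let $j_0$ be the largest integer with $\sum_\alpha t_\alpha(j_0)\ge1$. If $n$ and $K$ exceed a large constant, then
$$c\min\{n,\sqrt{n\log K}\}\le j_0\le2n,\qquad j_0^2/n\ge2\log(1/c_0).$$
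For $j\ge j_0$, log-concavity gives
$$t_\alpha(j+1)\le\{t_\alpha(j_0)/t_\alpha(0)\}^{1/j_0}\,t_\alpha(j)\le e^{-j_0/(2n)}\,t_\alpha(j).$$
By the union bound, $P(Y>j_0+\lceil6n/j_0\rceil)\le e^{-3}$.

Splitting the $Y_\alpha$ by sign and by the parity of $k$ gives four families, each consisting of independent variables. Hence $P(Y\ge j_0)\ge1-e^{-1/4}$. Since $1-e^{-1/4}>e^{-3}$, some atom has mass at least $cj_0/n$, as required.

If $K$ is bounded, then $0\le Y\le C\sqrt n$ with probability at least $1/2$, which gives an atom of mass $c/\sqrt n$. If $n$ is bounded, use $0\le Y\le2n$. ∎

**Proof of Corollary 1.** Under the hypothesis, $T_n=h_{\mathcal A}(S)$. Since $\hat G$ is continuous, every atom of $G_h$ has mass at most $2\varepsilon$. Thus $1-v\le P(G_h(T_n)\ge v)\le1-v+2\varepsilon$ for $v\in[0,1]$. By Markov's inequality, $|\hat G(T_n)-G_h(T_n)|\le\sqrt\varepsilon$ except with probability $\sqrt\varepsilon$. The claim follows. ∎
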